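\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}

\title{Principal Components Are the Best Orthonormal Basis for Sparse Approximation of Gaussian Signals with Two-Level Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An orthonormal basis can be fitted to data by optimizing over the orthogonal group. When coefficients are kept in a fixed order, principal components are optimal. Mallat and Zeitouni conjectured that, for real Gaussian data, they remain optimal when each sample keeps its own $k$ largest coefficients. We prove this conjecture for every covariance with at most two distinct eigenvalues, with no restriction on the dimension, the multiplicities, the ratio of the eigenvalues, or $k$. This covers an isotropic signal on any subspace of $\R^n$ plus white noise, and band-limited white noise in an infinite-dimensional function space. The result holds for a class of losses that includes the $p$th power of the $\ell_p$ error for all $0<p\le2$. The proof reveals the coefficients in decreasing order. It rests on a sharp second-moment bound for Gaussian measure on affine sections of a cube and on a maximum principle for quantiles along the heat flow. For arbitrary positive spectra in finite dimensions, we prove the comparison against every basis in which the precision matrix has nonpositive off-diagonal entries, up to signs. We do not settle the conjecture for general spectra and general bases.
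\end{abstract}

\section{Introduction}

A signal is usually compressed by expanding it in an orthonormal basis (ONB) and discarding most of the coefficients. Kamkari, Nabizadeh and Solomon \cite{kns} made the basis itself trainable, even in function space, by transporting a reference ONB along a flow with low-rank skew-adjoint generators. Their objective for data weights the $i$th coefficient by a fixed number $p(i)$, and it leads to principal component analysis (PCA). A practical coder, however, looks at each sample and keeps whichever coefficients are largest \cite{devore}. Once a search over all bases is possible, one needs to know what the search can gain:
\begin{center}
\emph{If every sample chooses its own coefficients, can a learned basis beat principal components?}
\end{center}

For Gaussian data, Mallat and Zeitouni \cite{mz} conjectured that it cannot. They proved this when one coefficient is kept, by replacing the coefficients with independent Gaussians of the same variances. An example of van Handel, recorded in \cite{mz}, shows that this replacement is invalid when two coefficients are kept. Its covariance is a multiple of a rank-two projection in $\R^3$, so the obstruction already appears with two distinct eigenvalues.

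We prove the conjecture for all such \emph{two-level} spectra. After scaling, the signal is white noise on a subspace plus independent white noise on the whole space. This is the probabilistic PCA model \cite{tb} with any number of equally strong components. We reveal the coordinates of the first summand from largest to smallest. At each stage, the unrevealed coordinates are Gaussian on an affine section of a cube. We show that their expected energy is at least what it would be in the eigenbasis, and that this surplus can only increase the final loss.

Our contributions are:
(i) exact optimality of PCA among all ONBs for centered real Gaussian signals with two-level spectra, for every number of retained coefficients and a wide class of losses;
(ii) a proof that only eigenbases are optimal for the squared error, when both eigenvalues are positive and the truncation is nontrivial;
(iii) a sharp second-moment inequality for Gaussian measure on affine sections of the cube; and
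(iv) for arbitrary positive spectra in $\R^n$, optimality of PCA against all bases whose precision matrix has nonpositive off-diagonal entries up to signs.

\section{Related Work}

\textbf{Learning bases.}
Kamkari et al.\ \cite{kns} prove that rank-2 flows are dense in their Hilbert--Schmidt orthogonal group, and they characterize eigenbases through a fixed-order objective. We study the global optimum of the corresponding sorted objective. Our results do not depend on how the basis is parameterized.

\textbf{Nonlinear approximation of Gaussian vectors.}
The case $k=1$ in \cite{mz} combines \v{S}id\'ak's inequality \cite{sidak} with majorization. The conjecture also appears in Bandeira's problem list \cite{bandeira}. Litvak and Tikhomirov \cite{lt} proved it up to a universal factor in the error. Gao, Ji and Liu \cite{gjl} proved it up to a factor $1+O(k^{-1/2})$ in the retained energy. These two theorems allow arbitrary spectra and lose a factor. Ours restrict the spectrum or the basis and lose nothing. Like \cite{gjl}, we write the loss as an integral over level sets.

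\textbf{Sections of the cube.}
Vaaler \cite{vaaler} showed that coordinate sections have the least volume among central sections of a cube. Barthe, Gu\'edon, Mendelson and Naor \cite{bgmn} showed that the Gaussian measure of a central section, divided by that of a coordinate section, is monotone in the size of the cube. For sections through the origin, Theorem~\ref{thm:cube} is equivalent to their result. Our induction needs affine sections, and we give a separate proof. Our heat-flow argument is in the spirit of Borell's proof of the Ehrhard inequality \cite{borell}, and it uses a standard single-crossing argument from total positivity \cite{karlin}.

\textbf{Squares of Gaussian vectors.}
The sign condition in Theorem~\ref{thm:attractive} is the Griffiths--Bapat criterion for infinite divisibility of the squared coordinates \cite{griffiths,bapat}. The Poisson representation used in its proof is the loop representation described by Le Jan \cite{lejan}. We combine it with a comparison of Bernoulli sums that goes back to Hoeffding \cite{hoeffding}.

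\section{Mathematical Preliminaries}

\textbf{Signals and bases.}
Let $H$ be a real separable Hilbert space, and let $X$ be a centered Gaussian vector in $H$ with covariance $\cC$. For an ONB $\phi=\{\phi_i\}$, write $X^\phi=(\langle X,\phi_i\rangle)_i$. An \emph{eigenbasis} is an ONB of eigenvectors of $\cC$. In an eigenbasis the coefficients have the law of $X^{\mathrm{PCA}}=(\sqrt{\lambda_i}\,g_i)_i$, where the $\lambda_i$ are the eigenvalues. Throughout, $g,g_1,g_2,\ldots$ are independent standard normal variables.

\textbf{Sorted losses.}
For a finite or square-summable sequence $x$, let $x^*_1\ge x_2^*\ge\cdots$ be the decreasing rearrangement of $(|x_i|)$.

\begin{definition}
A \emph{sorted loss} is a function
\[
\cL(x)=\sum_j\psi_j\big((x_j^*)^2\big),\qquad \psi_j(z)=\int_0^z\psi_j'(u)\,du<\infty,
\]
where $\psi_j'(z)\ge0$ is nonincreasing in $z$ and nondecreasing in $j$.
\end{definition}

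The main example is the squared error of best $k$-term approximation,
\[
\cL_k(x)=\sum_{j>k}(x_j^*)^2 .
\]
The Mallat--Zeitouni conjecture states that $\E\cL_k(X^\phi)\ge\E\cL_k(X^{\mathrm{PCA}})$ for all $\cC$, $\phi$ and $k$ in $\R^n$. Other sorted losses are $\sum_{j>k}(x_j^*)^p$ for $0<p\le2$, and the hard-thresholding cost $\sum_i\min(x_i^2,\theta)$. With $N_x(z)=\#\{i:x_i^2>z\}$, every sorted loss satisfies
\begin{equation}\label{eq:layer}
\cL(x)=\int_0^\infty\sum_{j\le N_x(z)}\psi_j'(z)\,dz .
\end{equation}

\textbf{Truncated Gaussians.}
Let $F$ and $f$ be the distribution function and density of $g^2$. For $\tau>0$, set
\[
t(\tau)=\E[g^2\mid g^2<\tau],\qquad h(\tau)=\frac{f(\tau)}{F(\tau)},\qquad \Pi(\tau)=\int_0^\tau F(u)\,du .
\]
Integration by parts and differentiation give
\begin{equation}\label{eq:ident}
1-t=2\tau h,\qquad \Pi=(\tau-t)F,\qquad t'=(\tau-t)h,\qquad
c:=\frac{t'}{1-t}=\frac{\tau-t}{2\tau}\in\big(0,\tfrac12\big).
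\end{equation}
We write $C_\tau=\{x:x_i^2<\tau\text{ for all }i\}$ for the open cube in any dimension. For a $d$-dimensional affine subspace $E\subset\R^N$, let $\gamma_E$ be $d$-dimensional Lebesgue measure on $E$ weighted by $e^{-|x|^2/2}$. When $d=0$, Lebesgue measure means the unit point mass.

\section{Optimality Theory for Two-Level Spectra}

\begin{theorem}[Optimality of PCA for Two-Level Spectra]\label{thm:main}
Suppose that $\cC$ has at most two distinct eigenvalues, counting zero if it occurs. Then, for every ONB $\phi$ of $H$ and every sorted loss $\cL$,
\begin{equation}\label{eq:main}
\E\,\cL(X^\phi)\ \ge\ \E\,\cL(X^{\mathrm{PCA}}).
\end{equation}
If, in addition, $H=\R^n$, $\cC$ is invertible and $\cL=\cL_k$ with $1\le k<n$, then equality holds if and only if $\phi$ is an eigenbasis.
\end{theorem}

In $\R^n$, the hypothesis says that $\cC=\alpha P+\beta I$ for an orthogonal projection $P$ and $\alpha,\beta\ge0$. In infinite dimensions it forces $\beta=0$ and $P$ of finite rank. For example, take a random trigonometric polynomial with independent, identically distributed centered Gaussian coefficients. No wavelet or learned ONB of $L^2$ has a smaller mean squared $k$-term error for it than the real Fourier basis.

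The geometric input is the following inequality, which is an equality for coordinate subspaces.

\begin{theorem}[Affine Sections of the Cube]\label{thm:cube}
For every $d$-dimensional affine subspace $E\subset\R^N$ and every $\tau>0$,
\begin{equation}\label{eq:A}
A_E(\tau):=\int_{C_\tau}\big(|x|^2-d\,t(\tau)\big)\,d\gamma_E(x)\ \ge\ 0 .
\end{equation}
\end{theorem}

\begin{proof}[Proof Sketch for Theorems~\ref{thm:main} and~\ref{thm:cube}]
Grow the cube. Mass enters through its facets, which cut out affine sections of one lower dimension, so we can use induction on $d$. Beyond the facet terms, the derivative of $A_E$ involves only the excess of the entry rate over its value for a coordinate subspace. A dilation and Pr\'ekopa's theorem bound this excess below by $-A_E/(2\tau)$. Gr\"onwall's inequality then gives Theorem~\ref{thm:cube}.

For Theorem~\ref{thm:main}, we absorb the isotropic part of the covariance into the loss. The same induction shows that the excess loss is at least $\omega A_E$, for an explicit weight $\omega\ge0$ that measures the cost of surplus energy. The induction closes provided that $\omega$, an average of marginal costs over higher levels, is at most the marginal cost at the current level. This reduces to a one-dimensional inequality between quantiles. We verify it without noise and propagate it to all noise levels by a maximum principle. Appendix~\ref{app:main} gives the full proofs.
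\end{proof}

\section{Variational Problems: What a Learned Basis Can Gain}

\textbf{Sorting the objective.}
Let $\varphi$ be a reference ONB and let $p(1)>p(2)>\cdots>0$. The PCA objective of \cite{kns} is $\E\sum_ip(i)\langle X,Q\varphi_i\rangle^2$, maximized over orthogonal operators $Q$. If each sample gives the largest weights to its largest coefficients, the objective becomes
\[
\mathcal{J}(Q)=\E\sum_jp(j)\,\big((X^{Q\varphi})^*_j\big)^2 .
\]

\begin{corollary}
If $\cC$ has at most two distinct eigenvalues, then $\mathcal{J}$ is maximized whenever $Q\varphi$ is an eigenbasis. If also $H=\R^n$ and $\cC$ is invertible, there are no other maximizers.
\end{corollary}

\begin{proof}
Summation by parts gives $\mathcal{J}(Q)=p(1)\tr\cC-\sum_{k\ge1}(p(k)-p(k+1))\,\E\cL_k(X^{Q\varphi})$. Apply Theorem~\ref{thm:main} to each term.
\end{proof}

One such maximizer is a rotation of a finite-dimensional subspace. It is therefore reached exactly by a rank-2 flow \cite[Appendix A]{kns}.

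\textbf{Arbitrary spectra.}
A different argument removes the restriction on the spectrum, at the price of a condition on the competing basis.

\begin{theorem}\label{thm:attractive}
Let $H=\R^n$, let $\cC$ be invertible, and let $K$ be the inverse covariance matrix of $X^\phi$. Suppose that, after changing the signs of some basis vectors, $K_{ij}\le0$ for all $i\ne j$. Then \eqref{eq:main} holds for every sorted loss.
\end{theorem}

The proof is in Appendix~\ref{app:attractive}. The condition holds for a Gaussian free field in the vertex basis. It also holds whenever the graph of nonzero off-diagonal entries of $K$ is a forest, as for a nondegenerate Gauss--Markov sequence in the sampling basis.

\section{Conclusions, Limitations, \& Future Work}

For Gaussian signals with two-level spectra, no ONB improves on PCA under any sorted loss. In particular, the Mallat--Zeitouni conjecture holds on this class, which contains the known counterexample to decoupling.

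We have not proved the conjecture for three or more distinct eigenvalues, except for the bases in Theorem~\ref{thm:attractive}. The hypothesis enters at one point: after the isotropic noise is removed, the remaining signal is isotropic on its support, so a single weight $\omega$ accounts for all of its energy. With more levels, the method appears to require one weight per eigenspace and an anisotropic form of Theorem~\ref{thm:cube}. Our results also concern global optima only, and say nothing about whether gradient methods find them.

\begin{thebibliography}{99}\small
\bibitem{bandeira} A.~S. Bandeira. Ten lectures and forty-two open problems in the mathematics of data science. Lecture notes, 2016.
\bibitem{bapat} R.~B. Bapat. Infinite divisibility of multivariate gamma distributions and M-matrices. \emph{Sankhy\=a A}, 51, 1989.
\bibitem{bgmn} F.~Barthe, O.~Gu\'edon, S.~Mendelson, and A.~Naor. A probabilistic approach to the geometry of the $\ell_p^n$-ball. \emph{Ann. Probab.}, 33, 2005.
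\bibitem{borell} C.~Borell. The Ehrhard inequality. \emph{C. R. Math. Acad. Sci. Paris}, 337, 2003.
\bibitem{devore} R.~A. DeVore. Nonlinear approximation. \emph{Acta Numerica}, 7, 1998.
\bibitem{gjl} M.~Gao, Z.~Ji, and C.~Liu. A correlation-gap bound for nonlinear Gaussian PCA. arXiv:2607.15035, 2026.
\bibitem{griffiths} R.~C. Griffiths. Characterization of infinitely divisible multivariate gamma distributions. \emph{J. Multivariate Anal.}, 15, 1984.
\bibitem{hoeffding} W.~Hoeffding. On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.}, 27, 1956.
\bibitem{kns} H.~Kamkari, M.~S. Nabizadeh, and J.~Solomon. Learning orthonormal bases for function spaces. arXiv:2605.19959, 2026.
\bibitem{karlin} S.~Karlin. \emph{Total Positivity}. Stanford University Press, 1968.
\bibitem{lejan} Y.~Le Jan. \emph{Markov Paths, Loops and Fields}. Springer, 2011.
\bibitem{lt} A.~E. Litvak and K.~Tikhomirov. Order statistics of vectors with dependent coordinates, and the Karhunen--Lo\`eve basis. \emph{Ann. Appl. Probab.}, 28, 2018.
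\bibitem{mz} S.~Mallat and O.~Zeitouni. A conjecture concerning optimality of the Karhunen--Lo\`eve basis in nonlinear reconstruction. arXiv:1109.0489, 2011.
\bibitem{prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34, 1973.
\bibitem{sidak} Z.~\v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.}, 62, 1967.
\bibitem{tb} M.~E. Tipping and C.~M. Bishop. Probabilistic principal component analysis. \emph{J. Roy. Statist. Soc. B}, 61, 1999.
\bibitem{vaaler} J.~D. Vaaler. A geometric inequality with applications to linear forms. \emph{Pacific J. Math.}, 83, 1979.
\end{thebibliography}

\appendix

\section{Proofs of Theorems 1 and 2}\label{app:main}

\subsection{Affine sections of the cube}\label{sec:sections}

Call an affine subspace $E\subset\R^N$ of dimension $d\ge1$ \emph{generic} if no coordinate is constant on $E$ and no two coordinates agree up to sign on all of $E$.

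It will suffice to prove our integral inequalities for generic $E$. Indeed, fix $\tau$ and an arbitrary $E$. If some coordinate is identically $\pm\sqrt\tau$ on $E$, then $E\cap C_\tau$ is empty and all the integrals vanish. Otherwise the boundary of $C_\tau$ is $\gamma_E$-null. We can then perturb an isometric parameterization of $E$ to obtain generic subspaces, and the integrals of any continuous function over $C_\tau$ converge by dominated convergence.

Let $E$ be generic. Its \emph{facets at level $\tau$} are the $2N$ subspaces $E\cap\{x_i=\pm\sqrt\tau\}$. Deleting the $i$th coordinate, we regard each as a $(d-1)$-dimensional affine subspace $E'\subset\R^{N-1}$. Almost every point of $E$ has a unique coordinate of largest modulus. Let $\Psi$ be continuous and invariant under permutations and sign changes. We split $E$ according to the largest coordinate and apply Fubini's theorem. This shows that $\int_{C_\tau}\Psi\,d\gamma_E$ is absolutely continuous in $\tau$, tends to $0$ as $\tau\to0$, and satisfies, for almost every $\tau$,
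\begin{equation}\label{eq:facet}
\frac{d}{d\tau}\int_{C_\tau}\Psi\,d\gamma_E=\sum_{E'}\beta_{E'}\int_{C_\tau}\Psi(\sqrt\tau,x')\,d\gamma_{E'}(x'),
\qquad \beta_{E'}=\frac{e^{-\tau/2}}{2\sqrt\tau\,|\nabla_Ex_i|}>0 .
\end{equation}
Put $Z(\tau)=\gamma_E(C_\tau)$ and $\Delta=Z'-d\,hZ$. Thus $\Delta$ vanishes when $Z$ is proportional to $F^d$.

\begin{lemma}\label{lem:flux}
For generic $E$ and almost every $\tau$,
\begin{equation}\label{eq:flux}
A_E'=\sum_{E'}\beta_{E'}A_{E'}+(\tau-t)\Delta,
\qquad\qquad (\tau-t)\Delta+cA_E\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
On a facet, $|x|^2-dt=\big(|x'|^2-(d-1)t\big)+(\tau-t)$. Hence \eqref{eq:facet} gives
\[
A_E'=\sum_{E'}\beta_{E'}A_{E'}+(\tau-t)Z'-d\,t'Z,
\]
and the identity follows from $t'=(\tau-t)h$.

For the inequality, write $E=x_0+E_0$ with $E_0$ linear and $x_0\perp E_0$. Pr\'ekopa's theorem \cite{prekopa} states that marginals of log-concave functions are log-concave. So, for any centered cube $C$, the function $x\mapsto\gamma_{x+E_0}(C)$ is log-concave on $E_0^\perp$. It is also even, and therefore nonincreasing along rays from the origin. For $\theta\ge1$ it follows that
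\[
Z(\theta^2\tau)\ \ge\ \gamma_{\theta E}(C_{\theta^2\tau})=\theta^d\int_{E\cap C_\tau}e^{-\theta^2|x|^2/2}\,dx ,
\]
with equality at $\theta=1$. Differentiating there and using \eqref{eq:ident},
\[
2\tau Z'\ \ge\ d\,Z-\int_{C_\tau}|x|^2\,d\gamma_E=d\,(1-t)Z-A_E=2\tau d\,hZ-A_E .
\]
Thus $2\tau\Delta+A_E\ge0$. Multiplying by $c$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
We use induction on $d$, the case $d=0$ being trivial. For generic $E$, Lemma~\ref{lem:flux} and the induction hypothesis give $A_E'\ge-cA_E$. Hence $A_E(\tau)\exp(\int_0^\tau c)$ is nondecreasing. It tends to $0$ as $\tau\to0$, so it is nonnegative.
\end{proof}

\subsection{Adding noise to one coordinate}

Let $s\ge0$ be the noise variance. For $R>0$, let $\rho_R$ be the length of the vector $(\sqrt R,0,0)+\sqrt s\,(g_1,g_2,g_3)$. For $s>0$ and $x=\sqrt R$, its density at $y>0$ is $(y/x)\,k_s(x,y)$, where
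\[
k_s(x,y)=\frac{e^{-(y-x)^2/2s}-e^{-(y+x)^2/2s}}{\sqrt{2\pi s}}
=\frac{2e^{-(x^2+y^2)/2s}}{\sqrt{2\pi s}}\,\sinh\frac{xy}{s}.
\]
Since $u\coth u$ increases on $(0,\infty)$,
\begin{equation}\label{eq:tp}
k_s(x,y_2)/k_s(x,y_1)\ \text{ is increasing in }x\text{ whenever }y_2>y_1>0 .
\end{equation}
In particular, $\rho_R$ is stochastically increasing in $R$. So is $|\sqrt R+\sqrt s\,g|$. For Lipschitz $\chi$ and $s>0$, differentiating under the expectation and folding the line at $0$ gives
\begin{equation}\label{eq:bessel}
\frac{d}{dR}\,\E\chi\big((\sqrt R+\sqrt s\,g)^2\big)=\E\chi'(\rho_R^2).
\end{equation}

Let $\xi_\tau$ be a standard normal variable conditioned on $\xi_\tau^2<\tau$, and let $\zeta_\tau$ have density $F/\Pi(\tau)$ on $(0,\tau)$. Fubini's theorem and \eqref{eq:ident} give
\begin{equation}\label{eq:chord}
\chi(\tau)-\E\chi(\xi_\tau^2)=(\tau-t)\,\E\chi'(\zeta_\tau),
\qquad \frac{d}{d\tau}\E\chi(\xi_\tau^2)=t'\,\E\chi'(\zeta_\tau).
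\end{equation}
Using independent noise, set $Y_\tau=\xi_\tau+\sqrt s\,g$ and $\eta_\tau=\rho_{\zeta_\tau}$. For $0<u<1$, let $z_\tau(u)$ be the $u$-quantile of $Y_\tau^2$. It is nondecreasing in both $u$ and $\tau$. Define two distribution functions on $(0,1)$ by
\[
J_\tau(u)=\Prb\big(\eta_\tau^2\le z_\tau(u)\big),\qquad
\bar J_\tau(u)=\frac1{1-t(\tau)}\int_\tau^\infty J_\sigma(u)\,t'(\sigma)\,d\sigma .
\]

\begin{lemma}\label{lem:quantile}
For all $s\ge0$ and $\tau>0$, we have $\bar J_\tau\le J_\tau$ on $(0,1)$.
\end{lemma}

\begin{proof}
\emph{Step 1: no noise.} For $s=0$, we have $J_\tau(u)=\Pi\big(F^{-1}(uF(\tau))\big)/\Pi(\tau)$. This is nonincreasing in $\tau$ if $\log\Pi$ is a convex function of $\log F$, that is, if $(F^2/f)/\Pi$ is nondecreasing. Both $F^2/f$ and $\Pi$ vanish at $0$. Since $f'/f=-(1+\tau)/(2\tau)$, the ratio of their derivatives is
\[
\frac{(F^2/f)'}{F}=2+\frac{1+\tau}{1-t},
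\]
which increases. So $(F^2/f)/\Pi$ increases too, and the lemma holds for $s=0$.

\emph{Step 2: reformulation.} For any $s\ge0$, let
\[
\Lambda_\tau(u)=\int_0^uz_\tau(u')\,du'=\max_z\big\{uz-\E(z-Y_\tau^2)_+\big\}.
\]
The unique maximizer is $z_\tau(u)$. By \eqref{eq:bessel} and \eqref{eq:chord}, the $\tau$-derivative of the expression in braces is $t'\,\Prb(\eta_\tau^2\le z)$. The envelope theorem gives $\partial_\tau\Lambda_\tau=t'J_\tau$. As $\tau\to\infty$, we have $\Lambda_\tau\to(1+s)\ell$, where $\ell(u)=\int_0^uF^{-1}$. Therefore
\[
(1-t)\,\bar J_\tau=(1+s)\ell-\Lambda_\tau .
\]
Now fix $\tau$ and regard the following as functions of $s\ge0$ and $y\ge0$:
\[
q=\Prb(|Y_\tau|\le y),\qquad m=\E\big[Y_\tau^2;\,|Y_\tau|\le y\big],\qquad b=\Prb(\eta_\tau\le y).
\]
Substituting $u=q(s,y)$, we must show that
\[
G:=m+(1-t)\,b-(1+s)\,\ell(q)\ \ge\ 0 .
\]
The laws involved have no atoms, so $G$ is continuous on $[0,\infty)^2$. It is smooth for $s,y>0$. It vanishes at $y=0$, and it tends to $(t+s)+(1-t)-(1+s)=0$ as $y\to\infty$, uniformly for bounded $s$. At $s=0$, it is nonnegative for $y<\sqrt\tau$ by Step 1, and zero for $y\ge\sqrt\tau$.

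\emph{Step 3: comparison with a Gaussian.} Let $\Phi_0(v)=\Prb(|g|\le v)$, and for $s>0$ define $v(s,y)$ by $q=\Phi_0(v)$. We claim that, for $y>0$,
\begin{equation}\label{eq:star}
v_y\ \ge\ v/y\ \ge\ (1+s)^{-1/2}.
\end{equation}
Stochastic monotonicity gives $\Phi_0(y/\sqrt{1+s})\le q<\Phi_0(y/\sqrt s)$, which proves the second inequality. It also shows that, for a given $y_1>0$, we can write $v(s,y_1)/y_1=(s+\sigma^2)^{-1/2}$ with $0<\sigma\le1$. Consider
\[
\delta(x)=q(0,x)-\Phi_0(x/\sigma)=\min\Big\{1,\frac{\Phi_0(x)}{\Phi_0(\sqrt\tau)}\Big\}-\Phi_0(x/\sigma).
\]
The ratio $\Phi_0(x)/\Phi_0(x/\sigma)$ is nondecreasing, because the ratio of the derivatives is. Hence there is $x_0\ge0$ such that $\delta\le0$ on $(0,x_0)$ and $\delta\ge0$ on $(x_0,\infty)$. The odd extension of $q$ in $y$ solves the heat equation, so
\[
q(s,y)-\Phi_0\big(y/\sqrt{s+\sigma^2}\big)=\int_0^\infty k_s(x,y)\,\delta(x)\,dx .
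\]
This vanishes at $y=y_1$. By \eqref{eq:tp} and the sign pattern of $\delta$, it is nonnegative for $y>y_1$. Thus $v/y$ is nondecreasing in $y$, which proves \eqref{eq:star}.

\emph{Step 4: maximum principle.} Let $\cD=\partial_s-\frac12\partial_y^2+y^{-1}\partial_y$. The radial heat equation in $\R^3$ gives $\cD b=0$. From $q_s=\frac12q_{yy}$ and $m_y=y^2q_y$, we get $m_s=\frac12y^2q_{yy}-yq_y+q$, and hence
\[
\cD m=q-yq_y .
\]
Next, $\ell(q)=q-v\Phi_0'(v)$, $\ell'(q)=v^2$, $\ell''(q)=2v/\Phi_0'(v)$ and $q_y=\Phi_0'(v)v_y$. These give
\[
\cD\big[(1+s)\ell(q)\big]=q-v\Phi_0'(v)+(1+s)\,\Phi_0'(v)\Big(\frac{v^2v_y}{y}-vv_y^2\Big).
\]
Subtracting and applying \eqref{eq:star},
\[
\cD G=\Phi_0'(v)\,(yv_y-v)\Big((1+s)\frac{vv_y}{y}-1\Big)\ \ge\ 0 .
\]
Suppose that $G+\varepsilon s$ is negative somewhere in $[0,S]\times[0,\infty)$, where $\varepsilon,S>0$. By Step 2, it attains its minimum at a point with $s>0$ and $y>0$. At that point $\cD(G+\varepsilon s)\le0$, whereas $\cD(G+\varepsilon s)\ge\varepsilon$ everywhere. This contradiction proves $G\ge0$.
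\end{proof}

\subsection{The smoothed loss}

Fix $s>0$, integers $1\le r<n$, and a sorted loss whose derivatives $\psi_j'$ are uniformly bounded. For $x\in\R^n$, define
\[
T(x)=\E\,\cL\big(x+\sqrt s\,(g_1,\ldots,g_n)\big).
\]
This function is invariant under permutations and sign changes. Below, $\mathbf 0$ pads an argument with as many zeros as it needs. For $x'\in\R^{n-1}$, equations \eqref{eq:layer} and \eqref{eq:bessel} give
\begin{equation}\label{eq:D}
D(R;x'):=\frac{\partial}{\partial R}T(\sqrt R,x')=\E\,\psi'_{1+N(\rho_R^2)}(\rho_R^2),
\qquad N(z)=\#\{i:(x_i'+\sqrt s\,g_i)^2>z\},
\end{equation}
with $N$ independent of $\rho_R$. The quantity $\psi'_{1+N(z)}(z)$ is nonincreasing in $z$ and nondecreasing in $N$. Hence $D$ is nonincreasing in $R$ and nondecreasing in each $|x_i'|$.

For $a_1\ge\cdots\ge a_r>0$, set
\[
\kappa(a)=\frac1{a_r^2}\int_0^{a_r^2}D(R;a_1,\ldots,a_{r-1},\mathbf 0)\,dR ,
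\]
and define
\[
\widehat T(x)=T(x_1^*,\ldots,x_r^*,\mathbf 0)+\kappa(x_1^*,\ldots,x_r^*)\sum_{j>r}(x_j^*)^2 .
\]
The second term is taken to be zero when $x_r^*=0$. Since $\kappa$ is bounded, $\widehat T$ is continuous.

\begin{lemma}\label{lem:hat}
We have $T\ge\widehat T$. If $\cL=\cL_k$ with $1\le k<n$, the inequality is strict wherever $x_{r+1}^*>0$.
\end{lemma}

\begin{proof}
Raise the coordinates $j=r+1,\ldots,n$ from $0$ to $x_j^*$, one at a time. By the two monotonicity properties of $D$, the $j$th step increases $T$ by at least
\[
\int_0^{(x_j^*)^2}D(R;x_1^*,\ldots,x_{r-1}^*,\mathbf 0)\,dR\ \ge\ \kappa(x_1^*,\ldots,x_r^*)\,(x_j^*)^2 .
\]
For $\cL_k$ with $1\le k<n$, we have $D=\Prb(N(\rho_R^2)\ge k)$. Since $s>0$, this is strictly increasing in each $|x_i'|$. The first bound replaced $x_r^*$ by $0$, so it is strict when $x_j^*>0$.
\end{proof}

\subsection{The main induction}

Let $0\le d\le r$, and let $a=(a_1,\ldots,a_{r-d})$ be a nonincreasing list of positive numbers. These are the magnitudes already revealed. We consider levels $\tau>0$ with $\tau\le a_i^2$ for all $i$. Using independent copies of $\xi_\tau$, define
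\[
V_a(\tau)=\E\,T(a,\xi_\tau^{(1)},\ldots,\xi_\tau^{(d)},\mathbf 0).
\]
For $d\ge1$, write $a^+=(a,\sqrt\tau)$ and
\[
w_a(\tau)=\E\,D\big(\zeta_\tau;\,a,\xi_\tau^{(2)},\ldots,\xi_\tau^{(d)},\mathbf 0\big).
\]
By \eqref{eq:chord},
\begin{equation}\label{eq:V}
V_{a^+}(\tau)-V_a(\tau)=(\tau-t)\,w_a(\tau),\qquad V_a'=d\,h\,(\tau-t)\,w_a .
\end{equation}

Let $M_a(z)$ count the squares exceeding $z$ among the entries of $a$ and $n-r$ zeros, after independent $N(0,s)$ noise is added to each. Let $S_u$ be an independent binomial variable with parameters $d-1$ and $1-u$. Put
\[
\Gamma_{a,\tau}(u)=\E\,\psi'_{1+S_u+M_a(z_\tau(u))}\big(z_\tau(u)\big).
\]
This function is nonnegative, bounded, and nonincreasing in both $u$ and $\tau$. Conditioning on $\eta_\tau$ in \eqref{eq:D} shows that $w_a(\tau)=\int\Gamma_{a,\tau}\,dJ_\tau$. We define the weight
\[
\omega_a(\tau)=\int_0^1\Gamma_{a,\tau}\,d\bar J_\tau\quad\text{if }d\ge1,
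\qquad\qquad \omega_a(\tau)=\kappa(a)\quad\text{if }d=0 .
\]

\begin{lemma}\label{lem:weights}
For $d\ge1$ and levels $\tau\le\tau_*$:
\begin{itemize}
\item[(i)] $0\le\omega_a(\tau)\le w_a(\tau)$;
\item[(ii)] $\omega_a(\tau)\le\omega_{a^+}(\tau)$;
\item[(iii)] $(1-t(\tau))\,\omega_a(\tau)\ge(1-t(\tau_*))\,\omega_a(\tau_*)+\int_\tau^{\tau_*}w_a(\sigma)\,t'(\sigma)\,d\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:quantile}, because $\Gamma_{a,\tau}$ is nonincreasing in $u$.

For (ii), first let $d\ge2$. Passing from $a$ to $a^+$ replaces one Bernoulli summand of $S_u$ by the indicator of $(\sqrt\tau+\sqrt s\,g)^2>z_\tau(u)$. This event has probability at least $\Prb(Y_\tau^2>z_\tau(u))=1-u$, so $\Gamma_{a^+,\tau}\ge\Gamma_{a,\tau}$. If $d=1$, then $\kappa(a^+)$ is the uniform average over $(0,\tau)$ of the nonincreasing function $D(\cdot\,;a,\mathbf 0)$. The number $w_a(\tau)$ is its average against the increasing density $F/\Pi(\tau)$. So $\kappa(a^+)\ge w_a(\tau)\ge\omega_a(\tau)$.

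For (iii), the left side equals $\int_\tau^\infty\big(\int\Gamma_{a,\tau}\,dJ_\sigma\big)t'(\sigma)\,d\sigma$. Use $\Gamma_{a,\tau}\ge\Gamma_{a,\sigma}$ for $\tau\le\sigma\le\tau_*$, and $\Gamma_{a,\tau}\ge\Gamma_{a,\tau_*}$ for $\sigma>\tau_*$.
\end{proof}

\begin{lemma}\label{lem:induction}
For all $d$, $a$ and $\tau$ as above, and every $d$-dimensional affine subspace $E\subset\R^{n-r+d}$,
\[
B_{a,E}(\tau):=\int_{C_\tau}\big(\widehat T(a,x)-V_a(\tau)\big)\,d\gamma_E(x)\ \ge\ \omega_a(\tau)\,A_E(\tau).
\]
\end{lemma}

\begin{proof}
We use induction on $d$. For $d=0$, the entries of $a$ are the $r$ largest magnitudes of $(a,x)$, and equality holds by the definition of $\widehat T$.

Let $d\ge1$. By Appendix~\ref{sec:sections}, we may assume that $E$ is generic. Fix the level $\tau_*$ at which the inequality is to be proved. For $0<\tau\le\tau_*$, let $\tilde\omega(\tau)$ be the right side of Lemma~\ref{lem:weights}(iii) divided by $1-t(\tau)$. Then
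\[
\tilde\omega(\tau_*)=\omega_a(\tau_*),\qquad \tilde\omega\le\omega_a,\qquad \tilde\omega'=-c\,(w_a-\tilde\omega).
\]
Equations \eqref{eq:facet} and \eqref{eq:V} give, almost everywhere,
\[
B_{a,E}'=\sum_{E'}\beta_{E'}B_{a^+,E'}+(V_{a^+}-V_a)Z'-V_a'Z
=\sum_{E'}\beta_{E'}B_{a^+,E'}+w_a\,(\tau-t)\Delta .
\]
Combining this with the identity in \eqref{eq:flux},
\[
\big(B_{a,E}-\tilde\omega A_E\big)'
=\sum_{E'}\beta_{E'}\big(B_{a^+,E'}-\tilde\omega A_{E'}\big)
+(w_a-\tilde\omega)\big((\tau-t)\Delta+cA_E\big).
\]
Each term in the sum is nonnegative, by the induction hypothesis, Lemma~\ref{lem:weights}(ii) and Theorem~\ref{thm:cube}. The last product is nonnegative, by Lemma~\ref{lem:weights}(i) and the inequality in \eqref{eq:flux}. The function $B_{a,E}-\tilde\omega A_E$ is locally absolutely continuous and tends to $0$ as $\tau\to0$. It is therefore nonnegative at $\tau_*$.
\end{proof}

\subsection{Conclusion of the proof of Theorem 1}

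Replacing $\psi_j'$ by $\min(\psi_j',M)$ preserves the definition of a sorted loss. By monotone convergence as $M\to\infty$, we may assume $\psi'_j\le M$. Then $\cL$ is continuous on $\ell_2$ and $\cL(x)\le M|x|^2$. The case of a single eigenvalue is trivial, and the class of sorted losses is invariant under rescaling of $x$.

\textbf{Finite dimension, invertible covariance.}
After scaling, $X^\phi$ has the law of $x+\sqrt s\,(g_1,\ldots,g_n)$. Here $s>0$, and $x$ is an independent standard Gaussian vector on a linear subspace $E_0\subset\R^n$ of dimension $1\le r<n$. Apply Lemma~\ref{lem:induction} with $d=r$, $E=E_0$ and the empty list $a$. Its right side is nonnegative, so
\[
\E\big[\widehat T(x)\mid x\in C_\tau\big]\ \ge\ \E\,T(\xi_\tau^{(1)},\ldots,\xi_\tau^{(r)},\mathbf 0).
\]
Letting $\tau\to\infty$ and using Lemma~\ref{lem:hat},
\[
\E\cL(X^\phi)=\E T(x)\ \ge\ \E\widehat T(x)\ \ge\ \E T(g_1,\ldots,g_r,\mathbf 0)=\E\cL(X^{\mathrm{PCA}}).
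\]
If $\phi$ is not an eigenbasis, then $E_0$ is not a coordinate subspace. In that case $x$ has at least $r+1$ nonzero coordinates almost surely, and the first inequality is strict for $\cL_k$ with $1\le k<n$. Eigenbases clearly give equality.

\textbf{Finite dimension, singular covariance.}
Let $s\to0$ in the inequality just proved.

\textbf{Infinite dimension.}
After scaling, $\cC$ is a projection of finite rank $r$. Thus $X^\phi_i=\langle\mathbf g,v_i\rangle$, where $\mathbf g$ is standard Gaussian in $\R^r$ and $\sum_iv_iv_i^\top=I_r$. The matrices $S_N=\sum_{i\le N}v_iv_i^\top$ tend to $I_r$. For large $N$, the vector $x^N=(\langle S_N^{-1/2}\mathbf g,v_i\rangle)_{i\le N}$ has a rank-$r$ projection as its covariance, so $\E\cL(x^N)\ge\E\cL(\mathbf g)$. Moreover $x^N\to X^\phi$ in $\ell_2$ and $|x^N|=|\mathbf g|$. Dominated convergence gives \eqref{eq:main}. \qed

\section{Proof of Theorem 4}\label{app:attractive}

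Sign changes do not affect $\cL$, so assume $K_{ij}\le0$ for $i\ne j$. Write $K^{-1}=U\operatorname{diag}(\lambda)U^\top$ with $U$ orthogonal. For $R\in[0,\infty)^n$, let $\Psi(R)=\cL(\sqrt{R_1},\ldots,\sqrt{R_n})$. Since $\psi_j-\psi_i$ is nondecreasing for $j>i$, an exchange argument gives
\[
\Psi(R)=\min_\pi\sum_j\psi_j(R_{\pi(j)}),
\]
where $\pi$ ranges over permutations. Hence $\Psi$ is concave. From now on, $R_i=(X_i^\phi)^2$.

\textbf{Poisson representation.}
For $\theta\in[0,\infty)^n$ and $\Theta=\operatorname{diag}(\theta)$, Frullani's integral gives
\begin{equation}\label{eq:laplace}
\E e^{-\langle\theta,R\rangle/2}=\Big(\frac{\det K}{\det(K+\Theta)}\Big)^{1/2}
=\exp\Big(-\int_0^\infty\big(\tr e^{-lK}-\tr e^{-l(K+\Theta)}\big)\frac{dl}{2l}\Big).
\end{equation}
The matrix $e^{-lK/m}$ has nonnegative entries. Expanding the trace shows that $\tr\big[(e^{-lK/m}e^{-l\Theta/m})^m\big]$ is the Laplace transform in $\theta$ of a positive measure, of mass $\tr e^{-lK}$, on the simplex $\{u\ge0:\sum_iu_i=l\}$. By compactness and the Lie product formula, there is a positive measure $\nu_l$ on this simplex with
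\[
\int e^{-\langle\theta,u\rangle}\,d\nu_l(u)=\tr e^{-l(K+\Theta)} .
\]
Differentiating at $\theta=0$ gives $\int u_i\,d\nu_l=l\,(e^{-lK})_{ii}$. By \eqref{eq:laplace}, $R/2$ has the law of the sum of the points $u$ of a Poisson process with intensity $\nu_l(du)\,dl/(2l)$.

\textbf{Passing to independent coordinates.}
Independently replace each point $u$ by $le_i$ with probability $u_i/l$, and let $\widetilde R/2$ be the new sum. Its conditional mean given the original points is $R/2$, so Jensen's inequality gives $\E\Psi(R)\ge\E\Psi(\widetilde R)$. By the marking theorem for Poisson processes, the coordinates of $\widetilde R/2$ are independent. The $i$th has L\'evy measure
\[
(e^{-lK})_{ii}\,\frac{dl}{2l}=\sum_jU_{ij}^2\,e^{-l/\lambda_j}\,\frac{dl}{2l}.
\]
We may therefore write $\widetilde R_i=\sum_j\lambda_jG_{ij}$, where the $G_{ij}$ are independent gamma variables with shape $U_{ij}^2/2$ and scale $2$. The sum $G_i=\sum_jG_{ij}$ has the law of $g^2$. It is independent of the proportions $G_{ij}/G_i$, whose means are $U_{ij}^2$.

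Independently for each $i$, set $W_i=\lambda_jG_i$ with conditional probability $G_{ij}/G_i$. The conditional mean of $W$ is $\widetilde R$, so $\E\Psi(\widetilde R)\ge\E\Psi(W)$. The $W_i$ are independent and satisfy
\begin{equation}\label{eq:mix}
\Prb(W_i>z)=\sum_jU_{ij}^2\,\Prb(\lambda_jg^2>z).
\end{equation}

\textbf{Comparing level sets.}
Fix $z>0$. The function $\chi(m)=\sum_{j\le m}\psi_j'(z)$ is convex on the nonnegative integers. Let $\Xi(p)$ be the mean of $\chi$ at a sum of independent Bernoulli variables with parameters $p_1,\ldots,p_n$. Then $\Xi$ is symmetric and affine in each variable, and $\partial_i\partial_j\Xi\ge0$ for $i\ne j$. Consequently
\[
(p_i-p_j)(\partial_i\Xi-\partial_j\Xi)=-(p_i-p_j)^2\,\partial_i\partial_j\Xi\le0,
\]
so $\Xi$ is Schur-concave. In other words, it does not decrease when $p$ is multiplied by a doubly stochastic matrix. The matrix $(U_{ij}^2)$ in \eqref{eq:mix} is doubly stochastic. Integrating over $z$ with \eqref{eq:layer} gives $\E\Psi(W)\ge\E\cL(X^{\mathrm{PCA}})$, which completes the proof. \qed

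\end{document}
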